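# A Short Proof of the Linear Matrix Inequality Formulation of Spectral Mask Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davidson, Luo and Sturm showed that the scalar trigonometric polynomials of degree at most $n$ that are non-negative on a segment of the unit circle can be described exactly by linear matrix inequalities, using positive semidefinite matrices of orders $n+1$ and $n$. We give a short, self-contained proof of their theorem. From the given polynomial we subtract the largest multiple of the first-order weight defining the segment that leaves it non-negative there. The difference always has a double zero, even when the contact occurs at an end point, and dividing it out lowers the degree by one. This single step covers a segment, its complement and the whole circle, and its repetition constructs the two matrices. The proof uses neither the Markov–Lukács theorem nor the Fejér–Riesz theorem, and it needs neither the fundamental theorem of algebra nor convex duality.

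**Keywords:** spectral masks; non-negative trigonometric polynomials; linear matrix inequalities; Positive Real Lemma

## I. Introduction

A spectral mask bounds the power spectrum $R(e^{\mathrm{j}\theta})$ of a finite impulse response (FIR) filter from above and below on several frequency bands. When the bounds are constants or trigonometric polynomials, each of them is a constraint of the form

$$f(\theta)\ge 0\qquad\text{for all }\theta\text{ in a given segment of the unit circle},\tag{1}$$

where $f$ is a real trigonometric polynomial whose coefficients are affine in the autocorrelation of the filter. The main theorem of Davidson, Luo and Sturm [1, Theorem 3] replaces the infinitely many inequalities in (1) by an equivalent linear matrix inequality (LMI) constraint. That the LMI implies (1) is easy to see. The work lies in producing positive semidefinite matrices of the prescribed orders from (1).

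Two approaches to this task are well established. The first rests on factorization. In [1], the circle is mapped to the real line, and a correspondence between the two polynomial bases is developed. The Markov–Lukács theorem is then applied on intervals, half-lines and complements of intervals. The result is carried back with the Fejér–Riesz theorem and put in matrix form by a theorem of Nesterov [2]. The argument can be shortened, but the usual proofs of such weighted sum-of-squares representations still either reduce to the Fejér–Riesz theorem by a substitution, or factor the polynomial completely and treat each kind of root in turn; see [3]–[6]. The recent extension of Jindal and Zalar [7] to operator coefficients and unions of arcs also builds on Fejér–Riesz factorization.

The second approach works in the dual cone. Yang and Xie [8] decompose Toeplitz matrices that satisfy two LMIs into sinusoids with frequencies in the segment, using a unitary matrix and its eigenvectors. They then recover the theorem from convex duality and the closedness of the LMI cone. Chao and Vandenberghe [9] give a related decomposition, connected with the generalized Kalman–Yakubovich–Popov Lemma [10].

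In this paper we prove the full theorem by an induction on the degree (Lemma 1 and Theorem 1). It uses only the Bolzano–Weierstrass theorem, the vanishing of the derivative at a local minimum, and division of a polynomial by the factor belonging to a known root. What remains afterwards is to identify the weight and compare coefficients (Theorem 2).

The induction is modelled on a familiar argument for polynomials that are non-negative on the whole real line: subtract the minimum, divide by the square of a linear factor, and repeat. The closest work known to us is Schweighofer's refinement of that argument, presented in [11, Section 3], which yields a nested sum of squares. Subtracting the largest admissible multiple of an element of a cone is likewise a standard device in convexity. On a segment, subtracting the minimum does not suffice, because a minimum at an end point generally leaves only a simple zero. Our contribution is the observation that subtracting a multiple of the *weight* always leaves a double zero. We are not aware of an earlier proof of the theorem along these lines. Representations by squares of polynomials whose zeros all lie in a given interval are not themselves new: Karlin and Shapley [12] obtained one with two terms and interlacing zeros (see also [13]).

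Our notation follows [1]. Indices start from zero, $\mathrm{j}=\sqrt{-1}$, and $\boldsymbol e_0$ is the first unit vector. The set of $m\times m$ positive semidefinite Hermitian matrices is denoted by $\mathcal H_+^{m\times m}$. We write

$$\boldsymbol v(\theta;n):=\begin{bmatrix}1&e^{\mathrm{j}\theta}&\cdots&e^{\mathrm{j}n\theta}\end{bmatrix}^{\mathrm T},\qquad f_{\boldsymbol y}(\theta):=\operatorname{Re}\,\boldsymbol v(\theta;n)^{\mathrm H}\boldsymbol y\quad\text{for }\boldsymbol y\in\mathbb C^{n+1}.$$

Let $\mathcal T_n$ be the space of real-valued functions on $\mathbb R$ of the form $\sum_{k=-n}^{n}a_ke^{-\mathrm{j}k\theta}$. The coefficients of such a function are unique and satisfy $a_{-k}=\bar a_k$. Hence it equals $f_{\boldsymbol y}$ if and only if

$$\operatorname{Re}y_0=a_0\quad\text{and}\quad y_k=2a_k,\quad k=1,\dots,n.\tag{2}$$

## II. Non-negative Polynomials on a Segment

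In this section we obtain an expansion of the polynomials that are non-negative wherever a given first-order weight is positive. It is stated in Theorem 1, and it follows from one degree-reduction lemma. Throughout the section we fix $w\in\mathcal T_1$ for which the open set

$$U:=\{\theta\in\mathbb R\mid w(\theta)>0\}$$

is non-empty. The choice $w=1$ is allowed. We also write $z=e^{-\mathrm{j}\theta}$.

*Lemma 1:* Let $n\ge1$, and let $f\in\mathcal T_n$ be non-negative on $U$. Then there exist $c\ge0$, a point $\tau$ in the closure of $U$, and an $\tilde f\in\mathcal T_{n-1}$ that is non-negative on $U$, such that

$$f(\theta)=c\,w(\theta)+|z-e^{-\mathrm{j}\tau}|^2\,\tilde f(\theta)\qquad\text{for all }\theta.\tag{3}$$

**Proof.** Let

$$c:=\inf_{\theta\in U}\frac{f(\theta)}{w(\theta)}\ge0,\qquad h:=f-cw\in\mathcal T_n.$$

Then $h\ge0$ on $U$, and there are points $\theta_i\in U$ with $\epsilon_i:=h(\theta_i)/w(\theta_i)\to0$. By periodicity we may take them in $[0,2\pi]$, and after passing to a subsequence, $\theta_i\to\tau$. Thus $h(\tau)=\lim\epsilon_iw(\theta_i)=0$.

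If $\tau\in U$, then $\tau$ is a local minimizer of $h$, so $h'(\tau)=0$. Otherwise $w(\tau)=0$ and $\theta_i\ne\tau$, so again

$$h'(\tau)=\lim_{i\to\infty}\frac{h(\theta_i)}{\theta_i-\tau}=\lim_{i\to\infty}\epsilon_i\,\frac{w(\theta_i)}{\theta_i-\tau}=0\cdot w'(\tau)=0.$$

It remains to divide out this double zero. The function $z^nh(\theta)$ is a polynomial in $z$ of degree at most $2n$. Since $dz/d\theta\ne0$, this polynomial and its derivative vanish at $\zeta:=e^{-\mathrm{j}\tau}$. It therefore equals $(z-\zeta)^2Q(z)$, with $Q$ a polynomial of degree at most $2n-2$. On the unit circle $(z-\zeta)^2=-\zeta z|z-\zeta|^2$, so (3) holds with

$$\tilde f(\theta):=-\zeta z^{1-n}Q(z),$$

which contains only the powers $z^{1-n},\dots,z^{n-1}$. For $z\neq\zeta$ we have $\tilde f=h/|z-\zeta|^2$. By continuity, $\tilde f$ is real everywhere and non-negative on $U$. **Q.E.D.**

Repeating this step gives the expansion we need.

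*Theorem 1:* Let $n\ge0$, and let $f\in\mathcal T_n$ be non-negative on $U$. Then there exist $c_0,\dots,c_n\ge0$ and points $\tau_1,\dots,\tau_n$ in the closure of $U$ such that, for all $\theta$,

$$f(\theta)=c_n|N_n(z)|^2+w(\theta)\sum_{k=0}^{n-1}c_k|N_k(z)|^2,\tag{4}$$

where $N_0:=1$ and $N_k(z):=\prod_{i=1}^{k}(z-e^{-\mathrm{j}\tau_i})$.

**Proof.** If $n=0$, then $f$ is a non-negative constant. If $n\ge1$, apply Lemma 1 and set $c_0:=c$ and $\tau_1:=\tau$. By induction, $\tilde f$ has an expansion of the form (4), whose coefficients and points we label $c_1,\dots,c_n$ and $\tau_2,\dots,\tau_n$. Substituting it into (3) gives (4). **Q.E.D.**

## III. Linear Matrix Inequality Formulation

We now rewrite (4) in matrix form. We first recall the cones and operators of [1] and record the polynomials that the operators represent.

For $0\le\alpha<\beta<2\pi$, the cones $\mathcal K(\alpha,\beta)$, $\bar{\mathcal K}(\alpha,\beta)$ and $\mathcal K(0,2\pi)$ consist of the vectors $\boldsymbol p\in\mathbb R\times\mathbb C^n$ for which $f_{\boldsymbol p}$ is non-negative on $[\alpha,\beta]$, on $[0,2\pi)\setminus(\alpha,\beta)$, and on $[0,2\pi)$, respectively. The weight used in [1] is $g(\theta):=\operatorname{Re}(d_0+d_1e^{-\mathrm{j}\theta})$, where

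$$(d_0,d_1):=\begin{cases}\big(\cos\alpha+\cos\beta-\cos(\beta-\alpha)-1,\ \ (1-e^{\mathrm{j}\alpha})(e^{\mathrm{j}\beta}-1)\big)&\text{if }\alpha>0,\\[2pt] \big(-\sin\beta,\ \ \mathrm{j}(1-e^{\mathrm{j}\beta})\big)&\text{if }\alpha=0.\end{cases}$$

To find its sign, put $\mu:=(\alpha+\beta)/2$ and $\delta:=(\beta-\alpha)/2\in(0,\pi)$. Let $\kappa:=4\sin(\alpha/2)\sin(\beta/2)$ if $\alpha>0$, and $\kappa:=2\sin(\beta/2)$ if $\alpha=0$. In both cases $\kappa>0$.

The identity $e^{\mathrm{j}x}-1=2\mathrm{j}\sin(x/2)e^{\mathrm{j}x/2}$ gives $d_1=\kappa e^{\mathrm{j}\mu}$. For $\alpha>0$ we have $d_0=2\cos\delta\,(\cos\mu-\cos\delta)=-\kappa\cos\delta$, and for $\alpha=0$ the double-angle formula gives the same value. Hence

$$g(\theta)=\kappa\big(\cos(\theta-\mu)-\cos\delta\big).\tag{5}$$

Modulo $2\pi$, therefore, $g$ is positive exactly on $(\alpha,\beta)$ and negative exactly on $(\beta,\alpha+2\pi)$. The closures of these two arcs are the segments that define $\mathcal K(\alpha,\beta)$ and $\bar{\mathcal K}(\alpha,\beta)$.

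For a square matrix $\boldsymbol X$ and an integer $k$, let $s_k(\boldsymbol X):=\sum_\ell[\boldsymbol X]_{\ell+k,\ell}$ be the sum along its $k$th diagonal, an empty sum being zero. Let $\boldsymbol X$ and $\boldsymbol Z$ be Hermitian, of orders $n+1$ and $n$. (If $n=0$, then $\boldsymbol Z$ is empty and contributes zero.) The vectors $\mathsf L^*(\boldsymbol X)$ and $\mathsf\Lambda^*(\boldsymbol Z;\alpha,\beta)$ of [1, (35) and (36)] have the entries

$$\begin{aligned}[\mathsf L^*(\boldsymbol X)]_0&=s_0(\boldsymbol X),\\ [\mathsf L^*(\boldsymbol X)]_k&=2s_k(\boldsymbol X),\\ [\mathsf\Lambda^*(\boldsymbol Z;\alpha,\beta)]_0&=d_0s_0(\boldsymbol Z)+\bar d_1s_1(\boldsymbol Z),\\ [\mathsf\Lambda^*(\boldsymbol Z;\alpha,\beta)]_k&=2d_0s_k(\boldsymbol Z)+d_1s_{k-1}(\boldsymbol Z)+\bar d_1s_{k+1}(\boldsymbol Z),\end{aligned}$$

for $k=1,\dots,n$. Define

$$\sigma_{\boldsymbol X}(\theta):=\boldsymbol v(\theta;n)^{\mathrm H}\boldsymbol X\boldsymbol v(\theta;n)=\sum_ks_k(\boldsymbol X)e^{-\mathrm{j}k\theta},$$

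and define $\sigma_{\boldsymbol Z}$ in the same way using $\boldsymbol v(\theta;n-1)$. The coefficient of $e^{-\mathrm{j}k\theta}$ in $g\sigma_{\boldsymbol Z}$ is

$$d_0s_k(\boldsymbol Z)+\tfrac12d_1s_{k-1}(\boldsymbol Z)+\tfrac12\bar d_1s_{k+1}(\boldsymbol Z).$$

Since $s_{-1}(\boldsymbol Z)=\overline{s_1(\boldsymbol Z)}$, comparison with (2) shows that

$$f_{\mathsf L^*(\boldsymbol X)}=\sigma_{\boldsymbol X}\qquad\text{and}\qquad f_{\mathsf\Lambda^*(\boldsymbol Z;\alpha,\beta)}=g\,\sigma_{\boldsymbol Z}.\tag{6}$$

We can now prove Theorem 3 of [1].

*Theorem 2 (Davidson–Luo–Sturm):* Let $n\ge0$, $0\le\alpha<\beta<2\pi$ and $\boldsymbol p\in\mathbb R\times\mathbb C^n$.

(a) $\boldsymbol p\in\mathcal K(\alpha,\beta)$ if and only if there exist $\boldsymbol X\in\mathcal H_+^{(n+1)\times(n+1)}$, $\boldsymbol Z\in\mathcal H_+^{n\times n}$ and $\xi\in\mathbb R$ such that

$$\boldsymbol p+\xi\mathrm{j}\boldsymbol e_0=\mathsf L^*(\boldsymbol X)+\mathsf\Lambda^*(\boldsymbol Z;\alpha,\beta).\tag{7}$$

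(b) $\boldsymbol p\in\bar{\mathcal K}(\alpha,\beta)$ if and only if there exist such $\boldsymbol X$, $\boldsymbol Z$ and $\xi$ with

$$\boldsymbol p+\xi\mathrm{j}\boldsymbol e_0=\mathsf L^*(\boldsymbol X)-\mathsf\Lambda^*(\boldsymbol Z;\alpha,\beta).\tag{8}$$

(c) $\boldsymbol p\in\mathcal K(0,2\pi)$ if and only if $\boldsymbol p=\mathsf L^*(\boldsymbol X)$ for some $\boldsymbol X\in\mathcal H_+^{(n+1)\times(n+1)}$.

**Proof.** Take $w=g$ in (a), $w=-g$ in (b), and $w=1$ in (c). By (5), in each case $U$ is non-empty and its closure is, modulo $2\pi$, the set on which $f_{\boldsymbol p}$ must be non-negative. We claim that $f_{\boldsymbol p}$ is non-negative on that set if and only if

$$f_{\boldsymbol p}=\sigma_{\boldsymbol X}+w\,\sigma_{\boldsymbol Z}\quad\text{for some }\boldsymbol X\in\mathcal H_+^{(n+1)\times(n+1)},\ \boldsymbol Z\in\mathcal H_+^{n\times n}.\tag{9}$$

Sufficiency holds because $\sigma_{\boldsymbol X}$, $\sigma_{\boldsymbol Z}$ and $w$ are all non-negative there. For necessity, apply Theorem 1 to $f_{\boldsymbol p}$. Write $N_n(z)=\boldsymbol v(\theta;n)^{\mathrm H}\boldsymbol q$, and $N_k(z)=\boldsymbol v(\theta;n-1)^{\mathrm H}\boldsymbol r_k$ for $k<n$. Then (4) becomes (9) with

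$$\boldsymbol X=c_n\boldsymbol q\boldsymbol q^{\mathrm H},\qquad\boldsymbol Z=\sum_{k=0}^{n-1}c_k\boldsymbol r_k\boldsymbol r_k^{\mathrm H}.\tag{10}$$

By (2), $f_{\boldsymbol p}=f_{\boldsymbol y}$ if and only if $\boldsymbol p+\xi\mathrm{j}\boldsymbol e_0=\boldsymbol y$ for some real $\xi$. In view of (6), condition (9) is therefore (7) when $w=g$, and (8) when $w=-g$.

When $w=1$, we can absorb $\boldsymbol Z$ into the leading $n\times n$ block of $\boldsymbol X$, so (9) says that $f_{\boldsymbol p}=\sigma_{\boldsymbol X}$ for some positive semidefinite $\boldsymbol X$. Both $p_0$ and $s_0(\boldsymbol X)$ are real, so this is equivalent to $\boldsymbol p=\mathsf L^*(\boldsymbol X)$. **Q.E.D.**

Part (c) is the Positive Real Lemma for FIR systems in the form given in [1]. It has been obtained here along with the other two parts, and was not used to prove them. Equation (10) also shows that in (a) and (b) the matrix $\boldsymbol X$ can be chosen with rank at most one.

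The version for real coefficients [1, (40) and (41)] follows at once. Let $\boldsymbol p$ be real, $0<\alpha<\pi$ and $\beta=2\pi-\alpha$. Since $f_{\boldsymbol p}$ is even, the two constraints reduce to non-negativity on $[\alpha,\pi]$ and on $[0,\alpha]$. Since $\mu=\pi$, the number $d_1$ is real. Taking real parts in (7) or (8) then removes $\xi$ and replaces $\boldsymbol X$ and $\boldsymbol Z$ by their real parts, which are real symmetric and positive semidefinite. The same applies to (c).

The two-square representation [1, Theorem 2] is not needed above, but it can also be recovered. For this we use the Fejér–Riesz theorem [3, Section 1.2], which states that a member of $\mathcal T_m$ that is non-negative on $\mathbb R$ equals $|\boldsymbol v(\theta;m)^{\mathrm H}\boldsymbol r|^2$ for some $\boldsymbol r\in\mathbb C^{m+1}$. For $n\ge1$, applying it to the sum in (4) gives

$$f(\theta)=\big|\boldsymbol v(\theta;n)^{\mathrm H}\sqrt{c_n}\,\boldsymbol q\big|^2+w(\theta)\big|\boldsymbol v(\theta;n-1)^{\mathrm H}\boldsymbol r\big|^2.$$

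Multiplication by constants of modulus one makes the first entries of $\boldsymbol q$ and $\boldsymbol r$ real, as required in [1].

## IV. Application to a Low-Pass Mask

The following example shows the construction at work, and exhibits both cases in the proof of Lemma 1.

*Example 1:* The filter with impulse response $(1,1,1)$ has power spectrum $R(e^{\mathrm{j}\theta})=(1+2\cos\theta)^2$. We certify that $R\le1$ on the stop-band $[\pi/2,3\pi/2]$ and that $R\ge1$ on the remaining pass-band. Here $n=2$, $(d_0,d_1)=(0,-2)$ and $g=-2\cos\theta$.

On the stop-band, take $f=1-R$ and $w=g$. The ratio $f/w=2+2\cos\theta$ has infimum $c_0=0$, attained at the interior point $\tau_1=\pi$. Division by $|z+1|^2$ leaves $\tilde f=w$, so $c_1=1$ and $c_2=0$. Hence

$$\boldsymbol X=\boldsymbol 0,\qquad\boldsymbol Z=\begin{bmatrix}1&1\\1&1\end{bmatrix},$$

and the right side of (7) is $[-2,-4,-2]^{\mathrm T}$, the coefficient vector of $1-R$.

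On the pass-band, take $f=R-1$ and $w=-g$. The minimum of $f$ there is zero and is attained only at the two simple zeros $\pm\pi/2$, so subtracting it would achieve nothing. The ratio $f/w=2+2\cos\theta$, however, has infimum $c_0=2$, approached at the end point $\tau_1=\pi/2$. The difference

$$f-2w=4\cos^2\theta=(2-2\sin\theta)(2+2\sin\theta)$$

has a double zero at $\tau_1$, and $\tilde f=2+2\sin\theta$. The next step gives $c_1=0$, $\tau_2=-\pi/2$ and $c_2=1$, so that $N_2(z)=1+z^2$. Hence

$$\boldsymbol X=\begin{bmatrix}1&0&1\\0&0&0\\1&0&1\end{bmatrix},\qquad\boldsymbol Z=\begin{bmatrix}2&0\\0&0\end{bmatrix},$$

and the right side of (8) is $[2,4,2]^{\mathrm T}$, the coefficient vector of $R-1$. $\square$

## V. Concluding Remarks

We have derived the LMI description of scalar trigonometric polynomials that are non-negative on a segment from one repeated step: subtract as much of the weight as possible and divide out the resulting double zero. The step needs no strict positivity, and it yields the matrix orders $n+1$ and $n$ directly. The assumption that the weight has first order is used only to ensure that the subtraction does not raise the degree. The argument thus treats one segment at a time, as does the theorem of [1], and a mask with several bands is enforced by imposing one LMI constraint for each bound on each band.
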